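\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{exam}[lemma]{\normalfont\scshape Example}
\newtheorem{rem}[lemma]{\normalfont\scshape Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\EE}{{\rm E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title[Norms characterize regular variation]{Every norm characterizes regular variation of nonnegative random vectors for almost every tail index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
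The max-characteristic function identifies a distribution through weighted maxima. We study what happens when the maximum is replaced by an arbitrary norm. For every norm, and every tail index outside a set of Hausdorff dimension zero, the tails of the weighted norms of a nonnegative random vector characterize its multivariate regular variation and determine the limit measure. Indices below one are never exceptional, and for polyhedral norms only integers can be. We also find all norms whose characteristic function identifies nonnegative integrable random vectors and their Wasserstein convergence. Finally, we classify the diagonally universal symmetric convex bodies, which solves a problem of Molchanov and Nagel.
\end{abstract}

\maketitle

\section{Introduction}

Multivariate extreme-value theory rests on regular variation. In applications, however, a vector of risks is often seen only through a scalar aggregate of its weighted components. It is natural to ask which aggregates retain the whole extremal dependence structure.

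A random vector $X$ in $\R^d$, $d\ge2$, is \textit{regularly varying} with index $\alpha>0$ if, for a positive function $V$ that varies regularly with index $-\alpha$, the measures
\[
\mu_t=\Pr(X/t\in\cdot)/V(t)
\]
converge as $t\to\infty$ to a nonzero measure $\mu$ on $\R^d\setminus\{0\}$. Here $\mu$ is finite away from the origin, and convergence is tested on bounded continuous functions that vanish near the origin.

By an \textit{aggregate} we mean a Lipschitz function $h:\R^d\to[0,\infty)$ with $h(tx)=th(x)$ for $t\ge0$. Products of vectors are taken componentwise. If $X$ is regularly varying, then the finite limits
\begin{equation}\label{w}
w(x)=\lim_{t\to\infty}\frac{\Pr\{h(xX)>t\}}{V(t)}
\end{equation}
exist for all weight vectors $x$. We say that $h$ \textit{characterizes regular variation of index $\alpha$} if, conversely, for all $X$ and all such $V$, the existence of the finite limits \eqref{w} forces $\mu_t$ to converge to a measure that depends only on $w$. Then $X$ is regularly varying unless $w\equiv0$. We speak of the \textit{nonnegative case} when $X$ and $x$ are both restricted to $[0,\infty)^d$.

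The closest earlier results concern the following aggregates.
\begin{itemize}
\item The maximum works for every $\alpha$ in the nonnegative case, because \eqref{w} is then a statement about the distribution function; compare de Haan \cite{dH}. Falk and Stupfler \cite{FS} gave the counterpart for expectations. Their max-characteristic function (max-CF) $\EE\max(1,x_1Z_1,\dots,x_dZ_d)$ identifies an integrable $Z\ge0$, and its pointwise convergence is Wasserstein convergence.
\item The aggregate $(x_1+\dots+x_d)_+$ leads to the Cram\'er--Wold problem for regular variation. It works for noninteger $\alpha$, by Basrak, Davis and Mikosch \cite{BDM}; see also Boman and Lindskog \cite{BL}. It fails for integer $\alpha$; see Hult and Lindskog \cite{HL}, who develop an example of Kesten.
\item For $\alpha=1$, Molchanov and Nagel \cite{MN} ask for which support functions $h$ of symmetric convex bodies the function $w$ identifies a symmetric homogeneous measure $\mu$. They answer this in the plane, and for generalized zonoids with one-point faces in the coordinate directions. They also treat $\ell_r$-norms in the nonnegative case.
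\end{itemize}
These results rely on special formulas for the aggregate. Our main theorem needs none. Let $x_A$ be the vector obtained from $x$ by setting the coordinates outside $A$ to zero, and put
\[
\Delta_Ih(x)=\sum_{A\subset I}(-1)^{|I\setminus A|}h(x_A),\qquad x\ge0,\quad \emptyset\ne I\subset\{1,\dots,d\}.
\]

\begin{theorem}\label{main}
Let $h$ be any norm on $\R^d$. Let $\cN_h$ be the set of those $\alpha>0$ for which $h$ does not characterize regular variation of index $\alpha$ in the nonnegative case.
\begin{enumerate}
\item[(i)] $\cN_h$ has Hausdorff dimension zero.
\item[(ii)] $\cN_h\subset[1,\infty)$, and $1\in\cN_h$ if and only if $\Delta_Ih\equiv0$ for some $I$.
\item[(iii)] If $h$ is polyhedral, then $\cN_h\subset\N$.
\end{enumerate}
\end{theorem}

Exceptions cannot be avoided: every $\alpha\ge1$ is exceptional for some norm (Example~\ref{lr}). Theorem~\ref{general} covers signed vectors and general aggregates.

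In logarithmic coordinates the problem is a convolution equation. For small $\alpha$ its kernel can be made integrable. For large $\alpha$ the kernel may grow exponentially, and a general norm has no asymptotic expansion by which a Fourier transform could be continued. Instead, we show that a nonzero solution makes certain Gram determinants very small. Their logarithms are subharmonic in the complexified index, so this can happen only rarely.

This use of determinants is in the tradition of the Hankel determinants of Hadamard and P\'olya and of the Bombieri--Pila method. Complex exponents are known to govern other inverse problems for regular variation \cite{JMRS,DMRS}. The splitting of measures by supports and signs, to which we now turn, appears in \cite[Lemmas~3.4 and 3.7]{MN}.

Let $J\subset I\subset\{1,\dots,d\}$ with $I\neq\emptyset$. For $i\in J$ put $c_i(\pm1)=\pm1/2$ and $c_i(0)=0$. For $i\in I\setminus J$ put $c_i(\pm1)=1/2$ and $c_i(0)=-1$. The \textit{components} of a function $g$ on $\R^d$ are
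\begin{equation}\label{comp}
g_{I,J}(x)=\sum_{\eps\in\{-1,0,1\}^I}\Bigl\{\prod_{i\in I}c_i(\eps_i)\Bigr\}g(\eps x),
\end{equation}
where $\eps_i=0$ for $i\notin I$. Thus $g_{I,J}$ depends only on $x_I$, and it vanishes if $x_i=0$ for some $i\in I$. It is odd in the variables in $J$ and even in the others. In the nonnegative case we replace $h$ by $h(|x_1|,\dots,|x_d|)$ and use only $J=\emptyset$ and $\eps\in\{0,1\}^d$. The components are then given by $\Delta_I$.

Put $n=|I|-1$ and identify the hyperplane $\{u\in\R^I:\sum u_i=0\}$ with Euclidean $\R^n$. On this space, $p(u)=\max_iu_i$ is the support function of a simplex $\Sigma$ with $0$ in its interior. If $s_i\neq0$ for all $i\in I$, write
\[
|s_i|=e^{\tau+v_i},\quad i\in I,\qquad (\tau,v)\in\R\times\R^n.
\]
Let $\mu$ be a difference of two measures that are finite away from the origin. We denote by $\mu_{I,J}$ the image of $\prod_{i\in J}\operatorname{sign}(s_i)\,\mu(ds)$, restricted to such points, under $s\mapsto(\tau,v)$. Finally, with $0^\zeta=0$, let
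\[
f_\zeta(u)=(h^\zeta)_{I,J}(e^u),\qquad u\in\R^n,\quad \re\zeta>0.
\]

\begin{lemma}\label{basic}
Let $h$ be an aggregate.
\begin{enumerate}
\item[(i)] If $n\ge1$ and $\rho=\re\zeta$, then, with $C_\zeta$ locally bounded,
\begin{equation}\label{growth}
|f_\zeta(u)|\le C_\zeta\,e^{\beta(\rho)p(u)},\qquad \beta(\rho)=\rho-\frac{n+1}{n}\min(1,\rho).
\end{equation}
In particular $\beta(\rho)<\rho$, and $\beta(\rho)<0$ for $\rho<d/(d-1)$.
\item[(ii)] The functions $x\mapsto h(\eps x)^\zeta$, $\eps\in\{-1,0,1\}^d\setminus\{0\}$, are linearly independent if and only if no component of $h^\zeta$ vanishes identically.
\item[(iii)] Let $\mathcal I$ be a family of nonempty index sets that is closed under taking supersets. If $\mu_{I,J}=0$ whenever $J\subset I\in\mathcal I$, then $\mu$ vanishes on the set of points whose support lies in $\mathcal I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\kappa=\min(1,\rho)$. We have $|a^\zeta-b^\zeta|\le(|\zeta|/\rho)|a^\rho-b^\rho|$ for $a,b\ge0$. Hence replacing $\eps_i$ by $0$ changes $h(\eps x)^\zeta$ by at most $C_\zeta|x_i|^\kappa\norm{x_I}_\infty^{\rho-\kappa}$. The values of $c_i$ add up to zero, so \eqref{comp} satisfies a bound of this form for each $i\in I$. Now (i) follows from $\min_iu_i\le-p(u)/n$.

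In one variable, the value at zero, the odd part, and the even part minus the value at zero are complementary projections. They span the same space of operators as the three substitutions $x\mapsto\eps x$. Taking tensor products gives (ii).

For (iii), use descending induction on $|I|$. The part of $\mu$ that enters $\mu_{I,J}$ is then carried by points with support exactly $I$. The characters $\prod_{i\in J}\operatorname{sign}(s_i)$ span the indicators of the orthants of $\R^I$, and $s\mapsto(\tau,v)$ is injective on each orthant.
\end{proof}

Section~\ref{sec:cf} uses this lemma at $\zeta=1$ to extend the results of \cite{FS} and \cite{MN}. Regular variation is the subject of Section~\ref{sec:rv}. The determinant argument is given in Section~\ref{sec:det}, and Section~\ref{sec:norms} completes the proof of Theorem~\ref{main}.

\section{Convergence of norm-characteristic functions}\label{sec:cf}

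Let $S$ be the unit sphere of $\norm\cdot_\infty$. A finite signed measure $\sigma$ on $S$ corresponds to a homogeneous measure $\mu$, the image of $r^{-2}dr\,\sigma(ds)$ under $(r,s)\mapsto rs$.

\begin{lemma}\label{one}
Let $h$ be an aggregate with $\int h(xs)\,\sigma(ds)=0$ for all $x$. If $h_{I,J}\not\equiv0$, then $\mu_{I,J}=0$.
\end{lemma}

\begin{proof}
We have $e^\tau\mu_{I,J}=d\tau\otimes\nu$, where $\nu$ is the image of $e^{\tau(s)}\prod_{J}\operatorname{sign}(s_i)\,\sigma(ds)$ under $s\mapsto v$. Taking the $(I,J)$-component in $x$ gives $\int f_1(u+v)\,\nu(dv)=0$ for all $u$. This settles the case $n=0$. For $n\ge1$, the function $f_1$ is nonzero and, by \eqref{growth}, integrable. So the Fourier transform of $\nu$ vanishes on an open set. It is real analytic because $\int e^{p}\,d|\nu|\le|\sigma|(S)$. Hence $\nu=0$.
\end{proof}

Let $h$ be a norm on $\R^{d+1}$, with coordinates indexed by $0,\dots,d$. For an integrable random vector $Z\ge0$ in $\R^d$, define the \textit{norm-characteristic function}
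\[
\varphi^h_Z(x)=\EE\,h(1,x_1Z_1,\dots,x_dZ_d),\qquad x\ge0.
\]
Recall that convergence in the Wasserstein metric $d_W$ of order one means weak convergence together with convergence of the first absolute moments.

\begin{theorem}\label{levy}
For a norm $h$, and within the class of nonnegative integrable random vectors, the following are equivalent.
\begin{enumerate}
\item[(i)] $\varphi^h_Z$ always determines the distribution of $Z$.
\item[(ii)] $\varphi^h_{Z^{(m)}}\to\varphi^h_Z$ pointwise if and only if $d_W(Z^{(m)},Z)\to0$.
\item[(iii)] $\Delta_Ih\not\equiv0$ for every $I\subset\{0,\dots,d\}$ that contains $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (iii). Wasserstein convergence implies pointwise convergence because $h$ is Lipschitz. For the converse, let $\sigma_Z$ be the measure on $S$ with $\int g\,d\sigma_Z=\EE\,g(1,Z)$ for all continuous $1$-homogeneous $g$. The measures $\sigma_{Z^{(m)}}$ have bounded mass, since $\varphi^h_{Z^{(m)}}(1,\dots,1)$ converges. Let $\sigma$ be a weak limit point. Then
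\[
\int h(xs)\,(\sigma-\sigma_Z)(ds)=0
\]
for $x\ge0$ with $x_0>0$, and by continuity for all $x\ge0$. Lemmas~\ref{one} and \ref{basic}(iii) give $\sigma=\sigma_Z$ on $\{s_0>0\}$. Since $\sigma_Z$ has no mass on $\{s_0=0\}$, the difference $\sigma-\sigma_Z$ is nonnegative. It integrates $h$ to zero, so it vanishes.

Thus $\sigma_{Z^{(m)}}\to\sigma_Z$ weakly. Testing with $g(s)=s_i$, and with $g(s)=s_0k(s/s_0)$ for bounded continuous $k$, proves (ii). Constant sequences show that (ii) implies (i).

Suppose finally that $\Delta_{I\cup\{0\}}h\equiv0$ for some $I\subset\{1,\dots,d\}$, which is necessarily nonempty. Then $\sum_{A\subset I}(-1)^{|I\setminus A|}h(1,x_A)=\Delta_Ih(0,x)$ is $1$-homogeneous in $x$. So the nonzero signed measure
\[
\sum_{A\subset I}(-1)^{|I\setminus A|}\bigl(2\delta_{\mathbf 1_A}-\delta_{2\cdot\mathbf 1_A}\bigr)
\]
has total mass zero and annihilates every function $z\mapsto h(1,xz)$. Its normalized positive and negative parts contradict (i).
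\end{proof}

For $h=\norm\cdot_\infty$ we have $\Delta_Ih=\pm\min_{i\in I}x_i$, and we recover Lemma~1.1 and Theorem~2.1 of \cite{FS}.

Now let $K$ be an origin-symmetric convex body with support function $h$. Following \cite[Theorem~2.1]{MN}, $K$ is \textit{diagonally universal} if the map $\sigma\mapsto\int h(\cdot\,s)\,\sigma(ds)$ is injective on even signed measures. Equivalently, the support functions of the diagonal images $xK$ span a dense subspace of the even continuous functions on the sphere.

\begin{cor}\label{bodies}
An origin-symmetric convex body $K\subset\R^d$ is diagonally universal if and only if $h_{I,J}\not\equiv0$ whenever $|J|$ is even. Equivalently, the $(3^d-1)/2$ bodies $\eps K$, with $\eps\in\{-1,0,1\}^d\setminus\{0\}$ taken up to sign, have linearly independent support functions.
\end{cor}

\begin{proof}
For an even measure, $\mu_{I,J}=0$ when $|J|$ is odd. Sufficiency therefore follows from Lemmas~\ref{one} and \ref{basic}(iii). If $h_{I,J}\equiv0$ with $|J|$ even, the coefficients in \eqref{comp} define a nonzero even measure on $S$ with vanishing transform. The last assertion follows as in Lemma~\ref{basic}(ii), since the components of $h$ with $|J|$ odd vanish and exactly $(3^d-1)/2$ components remain.
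\end{proof}

\begin{rem}\upshape
Let $h$ be a norm that is differentiable at the basis vectors $e_i$. Then $\{h(te_i+x)+h(-te_i+x)\}/2=th(e_i)+o(1)$ as $t\to\infty$. Hence $h_{I,J}\equiv0$ implies $h_{I\setminus\{i\},J}\equiv0$ if $i\in I\setminus J$ and $|I|\ge2$. Only the components $h_{J,J}$ need then be checked in Corollary~\ref{bodies}. This is the asymmetry criterion of \cite[Theorem~3.6]{MN}, now without the zonoid assumption. The same argument shows that every such norm which is invariant under coordinate sign changes satisfies Theorem~\ref{levy}(iii).
\end{rem}

\section{Characterization of regular variation}\label{sec:rv}

A limit point of $\mu_t$ is not known in advance to be homogeneous, so the radial variable $\tau$ must now be kept. Call a jointly continuous family $f_\zeta(u)$, $\re\zeta>0$, $u\in\R^n$, \textit{admissible} if it is holomorphic in $\zeta$ and, when $n\geq1$, satisfies \eqref{growth}. We say that it \textit{cancels at $\alpha$} if $b=0$ is the only continuous function with $|b(\tau,v)|\le Ce^{-\alpha p(v)}$ such that
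\begin{equation}\label{conv}
\iint\Bigl\{\int k(\theta)e^{i\theta\tau}f_{\alpha+i\theta}(u+v)\,d\theta\Bigr\}b(\tau,v)\,dv\,d\tau=0
\end{equation}
for all $u\in\R^n$ and $k\in C_c^\infty(\R)$.

By Cauchy's estimates and integration by parts, the inner integral is at most $C(1+|\tau|)^{-2}e^{\beta'p(u+v)}$ for some $\beta'<\alpha$. So \eqref{conv} converges absolutely. Admissibility and equation \eqref{conv} are preserved if $f_\zeta$ is translated, multiplied by a holomorphic function of $\zeta$, or convolved with a Gaussian density or one of its derivatives. We write
\[
\check k(\tau)=\int k(\theta)e^{i\theta\tau}d\theta,\qquad \hat b(\tau,y)=\int b(\tau,v)e^{iy\cdot v}dv.
\]
To prove that $b=0$, it suffices to show that
\begin{equation}\label{goal}
\int\check k(\tau)\,\hat b(\tau,y)\,d\tau=0\qquad\text{for all }k\text{ and }y.
\end{equation}

\begin{lemma}\label{wiener}
Let $(f_\zeta)$ be admissible. Suppose that at each point of the line $\re\zeta=\alpha$ we have $f_\zeta\not\equiv0$, and that a bound $|f_\zeta(u)|\le Ce^{-c|u|}$ with $c>0$ holds near that point. Then the family cancels at $\alpha$.
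\end{lemma}

\begin{proof}
Put $F(y,\theta)=\int f_{\alpha+i\theta}(u)e^{-iy\cdot u}du$. Taking the Fourier transform of \eqref{conv} in $u$ gives \eqref{goal} with $kF(y,\cdot)$ in place of $k$. Each $\theta_0$ has a neighborhood on which $F(y,\cdot)$ has no zero, for all $y$ in some open set. For $k$ supported in that neighborhood we may divide by $F$. Thus \eqref{goal} holds for these $y$, and by analyticity for all $y$. A partition of unity in $\theta$ finishes the proof.
\end{proof}

The next result needs no decay at $\alpha$. It is proved in Section~\ref{sec:det}.

\begin{prop}\label{core}
An admissible family that is not identically zero cancels at every $\alpha>0$ outside a set of Hausdorff dimension zero.
\end{prop}

Denote by $(L_\zeta)$ the linear independence condition in Lemma~\ref{basic}(ii).

\begin{theorem}\label{general}
Let $h$ be an aggregate. The following statements hold both in the signed case and, with $\eps\in\{0,1\}^d\setminus\{0\}$ in $(L_\zeta)$, in the nonnegative case.
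\begin{enumerate}
\item[(i)] If $h$ characterizes regular variation of index $\alpha$, then $(L_\zeta)$ holds whenever $\re\zeta=\alpha$.
\item[(ii)] The converse of {\rm(i)} is true for $\alpha<d/(d-1)$.
\item[(iii)] If $(L_\zeta)$ holds for a single $\zeta$, then $h$ characterizes regular variation for every index outside a set of Hausdorff dimension zero.
\end{enumerate}
\end{theorem}

Thus an aggregate fails either for all indices or only on a set of dimension zero.

\begin{proof}
Suppose that $(L_\zeta)$ fails at $\zeta=\alpha+i\theta$. A vanishing component provides a nonzero, finitely supported real measure $\sigma$ on $S$ with $\int h(xs)^\zeta\sigma(ds)=0$ for all $x$. For small $c>0$, let $X^\pm$ take the value $rs$ according to
\[
c\,r^{-\alpha-1}dr\,\{|\sigma|(ds)\pm\cos(\theta\log r)\,\sigma(ds)\},\qquad r>1,
\]
and the value $0$ with the remaining probability. For large $t$, the second term contributes $\pm c\re\{\zeta^{-1}t^{-\zeta}\int h(xs)^\zeta\sigma(ds)\}=0$ to $\Pr\{h(xX^\pm)>t\}$. So both vectors satisfy \eqref{w} with $V(t)=t^{-\alpha}$ and the same $w$. But $\mu_t^+-\mu_t^-$ does not tend to zero. This proves (i).

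Under the hypotheses of (ii), the families of all components cancel at $\alpha$, by Lemmas~\ref{basic} and \ref{wiener}. Under the hypothesis of (iii), they all cancel outside a set of dimension zero, by Proposition~\ref{core}. Fix such an $\alpha$ and assume \eqref{w}.

Condition $(L_\zeta)$ implies $h(e_i)+h(-e_i)>0$ for each $i$. Taking $x=\pm e_i$ in \eqref{w} therefore yields
\[
\limsup_{t\to\infty}\mu_t(\norm s_\infty>r)\le Cr^{-\alpha},\qquad r>0.
\]
By Prokhorov's theorem and a diagonal argument, each sequence $t\to\infty$ has a subsequence along which $\mu_t$ converges. Any limit $\mu'$ satisfies
\[
\mu'(\norm s_\infty>r)\le Cr^{-\alpha},\qquad \mu'\{s:h(xs)>r\}=w(x)r^{-\alpha}.
\]
The equality holds first for all but countably many $r$, and then for all $r$ by monotonicity.

It remains to show that the difference $\mu$ of two limits is zero. Put
\[
\Phi(r)=r^\alpha\check k(\log r)=\int k(\theta)r^{\alpha+i\theta}d\theta,\qquad \Phi(0)=0.
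\]
Then $\int\Phi\{h(xs)\}\,\mu(ds)=0$, and the integral converges absolutely. Take the $(I,J)$-component in $x$ at $x=e^u$. This gives \eqref{conv} with the measure $e^{\alpha\tau}\mu_{I,J}$ in place of $b\,dv\,d\tau$. Since $\norm s_\infty\ge e^{\tau+p(v)}$, this measure has variation at most $Ce^{-\alpha p(v)}$ on the unit ball around $(\tau,v)$. Its convolution with any continuous compactly supported function is therefore a solution $b$ of \eqref{conv} with the required bound, and so it vanishes. Hence all $\mu_{I,J}$ vanish, and $\mu=0$ by Lemma~\ref{basic}(iii).
\end{proof}

\begin{exam}\upshape
Consider the ruin functional
\[
h(x)=\max(0,\;x_1,\;x_1+x_2,\;\dots,\;x_1+\dots+x_d).
\]
At $x=\mathbf 1_I$, the value $h(\eps x)$ is maximal only for $\eps=\mathbf 1_I$. For large real $\zeta$ this term dominates each component of $h^\zeta$, so $(L_\zeta)$ holds. Hence $h$ characterizes regular variation of signed vectors for all indices outside a set of dimension zero.
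\end{exam}

\subsection{A cancellation theorem for almost every index}\label{sec:det}

We need a form of Cartan's lemma.

\begin{lemma}\label{cartan}
Let $U_N$, $N\ge2$, be subharmonic on a plane domain, locally uniformly bounded above, and uniformly bounded below at one point. Let $R$ be a compact subset of the domain, and let $0<s<1$. There are sets $\mathcal D_N$, each covered by discs whose radii satisfy $\sum r_j^s\le CN^{-2}$, such that for $\zeta\in R\setminus\mathcal D_N$ and $|\zeta'-\zeta|\le c$,
\[
U_N(\zeta)\ge-C\log N,\qquad U_N(\zeta')\le U_N(\zeta)+CN^2|\zeta'-\zeta|^s.
\]
\end{lemma}

\begin{proof}
The sequence is bounded in $L^1_{\rm loc}$; see \cite[Theorem~4.1.9]{Ho}. Near $R$, the Riesz decomposition therefore writes $U_N$ as the sum of a uniformly bounded harmonic function and $\int\log|\zeta-\xi|\,\lambda_N(d\xi)$, where the masses of the $\lambda_N$ are bounded.

Let $m(t)$ be the $\lambda_N$-mass of the disc of radius $t$ about $\zeta$. Let $\mathcal D_N$ consist of those $\zeta$ for which $m(t)>N^2t^s$ for some $t$. Vitali's covering lemma gives the required discs. Outside $\mathcal D_N$ we have $m(t)\le\min(C,N^2t^s)$. Hence $\int_0^1m(t)\,dt/t\le C\log N$, which is the first estimate. The second follows, with $\delta=|\zeta'-\zeta|$, from
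\[
\int\log\Bigl(1+\frac\delta{|\zeta-\xi|}\Bigr)\lambda_N(d\xi)=\int_0^\infty\frac{\delta\,m(t)}{t(t+\delta)}\,dt\le CN^2\delta^s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{core}]
If $n=0$, then $f_\zeta$ is a scalar holomorphic function with countably many zeros, and Lemma~\ref{wiener} applies. So let $n\ge1$. By the identity theorem, $f_{\zeta_0}\not\equiv0$ for some $\zeta_0\in(0,1)$. This function decays exponentially, by \eqref{growth}.

We convolve the family with the density $(4\pi)^{-n/2}e^{-|u|^2/4}$ and keep its name. These properties of $f_{\zeta_0}$ persist. Each $f_\zeta$ is now entire, with
\begin{equation}\label{entire}
|f_\zeta(u+z)|\le C_\zeta\,e^{\beta(\re\zeta)p(u)+|z|^2},\qquad u\in\R^n,\ z\in\C^n.
\end{equation}

It is enough to treat $\alpha$ in a short compact interval $\Lambda$. We can then choose
\[
0<\beta_1<\beta_2<\beta_3<\min\Lambda,\qquad\text{with }\beta(\rho)<\beta_1\text{ for $\rho$ near }\Lambda.
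\]
Fix $\Theta>0$ and put $R=\Lambda+i[-\Theta,\Theta]$. Let $\cH=L^2(e^{-2\beta_3p})$. Its dual under the Lebesgue pairing is $\cH'=L^2(e^{2\beta_3p})$, and for any $b$ as in \eqref{conv} the functions $b(\tau,\cdot)$ are bounded in $\cH'$. Below, $N$ is large. The positive constants $C,c$ do not depend on $N$, on $\zeta\in R$, or on the polynomials and elements of $\cH'$ that occur.

\smallskip
\textit{Step 1: a subharmonic determinant.}
Let $\cP_N$ be the space of polynomials on $\C^n$ of degree at most $N$, with the monomials as an orthonormal basis. Its dimension $D_N$ is of order $N^n$, and
\[
|P(z)|\le\norm P(1+|z|^2)^{N/2}.
\]
Write $z=a+iy$ and $z^2=\sum z_l^2$. Define $\phi_P$ by $\int\phi_P(v)e^{z\cdot v}dv=P(z)e^{Nz^2}$. Then
\begin{equation}\label{gauss}
|P(z)e^{Nz^2}|\le\norm P\,e^{N(3|a|^2-|y|^2)/2}.
\end{equation}
Fourier inversion on shifted planes gives $|\phi_P(v)|\le\norm Pe^{C_TN-T|v|}$ for each $T>0$. Put
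\[
A_\zeta P(u)=\int f_\zeta(u+v)\phi_P(v)\,dv.
\]

The modulus of the Fourier transform of $f_{\zeta_0}$ is bounded below on some cube. The $L^2$-norm of $y\mapsto P(iy)$ on a fixed cube is at least $e^{-CN}\norm P$, as an expansion in Legendre polynomials shows. Hence $\norm{A_{\zeta_0}P}_{L^2(\R^n)}\ge e^{-CN}\norm P$, by Plancherel's theorem. Also $|A_{\zeta_0}P(u)|\le\norm Pe^{CN-c|u|}$. For a large fixed $L$, a lower bound of the same form therefore holds on the ball $|u|\le LN$.

From now on we regard $A_\zeta$ as an operator from $\cP_N$ to $L^2(|u|\le LN)$. It is holomorphic in $\zeta$, and $\norm{A_\zeta}\le e^{CN}$ locally uniformly on $\re\zeta>0$. Thus
\[
U_N(\zeta)=\frac1{ND_N}\log\Bigl\Vert\bigwedge_{|\gamma|\le N}A_\zeta z^\gamma\Bigr\Vert=\frac{\log\det(A_\zeta^*A_\zeta)}{2ND_N}
\]
is subharmonic and locally uniformly bounded above, and $U_N(\zeta_0)\ge-C$.

\smallskip
\textit{Step 2: a stability estimate.}
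Fix $y_0\in\R^n$ and $C_0>0$. Let $\zeta\in R$ satisfy $U_N(\zeta)\ge-C_0\log N$. For $\nu$ in the unit ball of $\cH'$, put
\[
G(u)=\int f_\zeta(u+v)\nu(v)\,dv,\qquad M(z)=\int e^{z\cdot v}\nu(v)\,dv.
\]
We claim that, for large $N$,
\begin{equation}\label{stable}
\sup_{|u|\le N^2}|G(u)|\le e^{-N^2}\quad\Longrightarrow\quad|M(iy_0)|\le e^{-\sqrt N}.
\end{equation}
Suppose that this implication fails. We will show that $A_\zeta$ is very small on most of $\cP_N$, by dividing polynomials approximately by $M$.

Choose a fixed $r>0$ such that $M$ is holomorphic and bounded by a constant within distance $14r$ of $\beta_2\Sigma+i\R^n$. After dividing $\nu$ by a constant, we have $|M|\le1$ there and $|M(iy_0)|\ge e^{-2\sqrt N}$. Put
\[
Y=(\log N)^{3/4},\qquad \Omega=\{a+iy:\ a\in\beta_2\Sigma,\ |y|\le Y\}.
\]
Let $q(z)$ be the mean of $-\log|M|$ over the ball $\B(z,r)\subset\C^n$. The function $-\log|M|$ is nonnegative and superharmonic. So $q(iy_0)\le2\sqrt N$, and comparison with $\B(z,2r)$ gives $q(z')\le4^nq(z)$ for $|z-z'|\le r$. A chain of $O(Y)$ such steps shows that $q\le N^{2/3}$ on $\Omega$. For $z\in\Omega$ this has two consequences.
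\begin{enumerate}
\item[(a)] The ball $\B(z,r)$ contains a point where $|M|\ge e^{-N^{2/3}}$.
\item[(b)] Every polynomial $Q$ satisfies $|Q(z)|\le e^{N^{2/3}}\sup_{\B(z,r)}|MQ|$, because $\log|Q|$ is subharmonic.
\end{enumerate}

Apply (a) at the points of an $r$-net of $\Omega$. We obtain $O(Y^n)$ points $z_j$ with $|M(z_j)|\ge e^{-N^{2/3}}$ such that the balls $\B(z_j,2r)$ cover $\Omega$. Let $\ell=\lfloor NY^3\rfloor$. In the Bergman space of $\B_j=\B(z_j,12r)$, let $\pi_j$ be the orthogonal projection onto the polynomials of degree less than $\ell$. It coincides with Taylor truncation at $z_j$.

On these polynomials the operator $Q\mapsto\pi_j(MQ)$ has norm at most one. In the monomial basis centered at $z_j$ it is triangular, with all diagonal entries equal to $M(z_j)$. Computing its determinant shows that at most $C\ell^nN^{-1/3}$ of its singular values are smaller than $e^{-N}$. Require $P\in\cP_N$ to be orthogonal in $L^2(\B_j)$ to the corresponding left singular vectors, for every $j$. This imposes
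\[
O(Y^n\ell^nN^{-1/3})=o(D_N)
\]
linear conditions.

Let $P$ satisfy these conditions, with $\norm P=1$. Then $P=\pi_j(MQ_j)$ for polynomials $Q_j$ with $\norm{Q_j}_{L^2(\B_j)}\le e^N\norm P_{L^2(\B_j)}$. Hence
\[
|Q_j(a+iy)|\le e^{CN+N|y|^2/2}\qquad\text{on }\B(z_j,8r).
\]
The remainder $P-MQ_j$ vanishes to order $\ell$ at $z_j$. By the Schwarz lemma,
\[
|P-MQ_j|\le2^{-\ell}e^{CNY^2}\le e^{-2NY^2}\qquad\text{on }\B(z_j,4r).
\]
By (b), $|Q_j-Q_{j'}|\le e^{-NY^2}$ on $\Omega\cap\B(z_j,3r)\cap\B(z_{j'},3r)$.

Take a smooth partition of unity $(\chi_j)$ near $\Omega$, subordinate to the balls $\B(z_j,3r)$ and with bounded gradients. Put $\Psi=e^{Nz^2}\sum\chi_jQ_j$ and $\eta=e^{-NY^2/2}$. Since $\sum\bar\partial\chi_j=0$, we have on $\Omega$
\begin{equation}\label{Psi}
|\Psi|\le e^{CN-N|y|^2/2},\qquad |\bar\partial\Psi|+|Pe^{Nz^2}-M\Psi|\le e^{CN}\eta.
\end{equation}

We now return to the variable $u$. Define
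\[
\psi_0(u)=(2\pi)^{-n}\int_{|y|\le Y}\Psi(iy)e^{-iy\cdot u}\,dy.
\]
Given $u$, choose $a\in\beta_2\Sigma$ with $a\cdot u=\beta_2p(u)$. Apply Stokes' theorem to the form $\Psi(z)e^{-z\cdot u}\,dz_1\wedge\dots\wedge dz_n$ on $\{ta+iy:0\le t\le1,\ |y|\le Y\}$. On this set $|e^{-z\cdot u}|\le1$. By \eqref{Psi}, the lateral boundary and the $\bar\partial$-term contribute at most $e^{CN}\eta$. Therefore
\[
|\psi_0|\le e^{CN}(e^{-\beta_2p}+\eta).
\]
Let $\psi=\psi_0$ where $e^{-\beta_2p}\ge\eta$, and $\psi=0$ elsewhere. Then $\psi$ is supported in $|u|\le CNY^2$, and
\[
|\psi|\le e^{CN-\beta_2p},\qquad|\psi-\psi_0|\le e^{CN}\eta.
\]

The function $g=\phi_P-\nu*\psi$ satisfies two bounds. Fourier inversion, together with \eqref{gauss} and \eqref{Psi}, gives $|g|\le e^{CN}\eta$. Subadditivity of $p$ and $\int|\nu|e^{\beta_2p}\le C$ give $|g|\le e^{CN-\beta_2p}$. Since $\beta_1<\beta_2$, a weighted geometric mean of the two yields $\int|g|e^{\beta_1p}\le e^{CN}\eta^c$. For $|u|\le LN$ we conclude that
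\[
|A_\zeta P(u)|=\Bigl|\int f_\zeta(u+v)g(v)\,dv+\int G(u+v)\psi(v)\,dv\Bigr|\le e^{CN}(\eta^c+e^{-N^2}).
\]
So $A_\zeta$ has norm at most $e^{-cNY^2}$ on a subspace of dimension at least $D_N/2$. Hadamard's inequality gives $U_N(\zeta)\le C-c(\log N)^{3/2}$. This contradicts the assumption on $\zeta$ and proves \eqref{stable}.

\smallskip
\textit{Step 3: approximation of a character.}
Let $\Gamma$ be the set of multi-indices with $|\gamma|\le N^5$, and let $(e_\gamma)$ be the standard basis of $\C^\Gamma$. In $\cH\oplus\C^\Gamma$ consider the vectors
\[
g_\gamma(\zeta)=\bigl(e^{N^7}\partial^\gamma f_\zeta/\gamma!,\ e_\gamma\bigr),\qquad\gamma\in\Gamma.
\]
Let $\Pi_\zeta$ be the orthogonal projection onto their span, and put $\chi(v)=e^{iy_0\cdot v}$. For $\zeta$ as in Step 2 we have
\begin{equation}\label{dist}
\norm{(1-\Pi_\zeta)(\chi,0)}\le e^{-\sqrt N}.
\end{equation}
Indeed, let $(\nu,\xi)$ be a functional of norm at most one that annihilates every $g_\gamma(\zeta)$. Then $|\partial^\gamma G(0)|/\gamma!\le e^{-N^7}$ for $\gamma\in\Gamma$, while $|G(z)|\le Ce^{|z|^2}$ by \eqref{entire}. Taylor's formula and Cauchy's estimates give
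\[
\sup_{|u|\le N^2}|G(u)|\le|\Gamma|N^{2N^5}e^{-N^7}+Ce^{4N^4}2^{-N^5}\le e^{-N^2}.
\]
Now \eqref{dist} follows from \eqref{stable} by duality.

\smallskip
\textit{Step 4: the exceptional set.}
The exterior product $\omega_N(\zeta)=\bigwedge_\gamma g_\gamma(\zeta)$ is holomorphic on a fixed neighborhood of $R$. There it satisfies $0\le\log\norm{\omega_N}\le N^{5n+8}$. Fix $s\in(0,1)$, and apply Lemma~\ref{cartan} to $U_N$ and to $N^{-5n-8}\log\norm{\omega_N}$. Let $\mathcal D_N$ be the union of the two resulting sets. It does not depend on $y_0$.

For $\zeta\in R\setminus\mathcal D_N$ we get $U_N(\zeta)\ge-C_0\log N$. We also get $\norm{\omega_N(\zeta')}\le e\norm{\omega_N(\zeta)}$ whenever $|\zeta'-\zeta|\le N^{-C}$. Cauchy's estimate then gives $\norm{\omega_N'(\zeta)}\le N^C\norm{\omega_N(\zeta)}$. For any two vectors $g,g'$,
\[
\langle(1-\Pi_\zeta)g,g'\rangle=\frac{\langle g\wedge\omega_N,\,g'\wedge\omega_N\rangle}{\norm{\omega_N}^2}.
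\]
Differentiating this identity shows that
\begin{equation}\label{deriv}
\norm{\partial_\theta\Pi_{\alpha+i\theta}}\le N^C,\qquad\alpha+i\theta\in R\setminus\mathcal D_N.
\end{equation}
Discard all $\alpha\in\Lambda$ that lie in $\re\mathcal D_N$ for infinitely many $N$. Since $\sum N^{-2}<\infty$, they form a set of $s$-dimensional Hausdorff measure zero.

\smallskip
\textit{Step 5: cancellation.}
For each remaining $\alpha$ and all large $N$, both \eqref{dist} and \eqref{deriv} hold on the whole segment $\alpha+i[-\Theta,\Theta]$. Taking $\cH$-components, we can write
\[
\chi=\sum_{\gamma\in\Gamma}a_\gamma(\theta)\,\partial^\gamma f_{\alpha+i\theta}+E_N(\theta),\qquad \norm{E_N}_{\cH}\le e^{-\sqrt N},\quad\norm{E_N'}_{\cH}\le N^C.
\]
The coefficients $a_\gamma$ are smooth, since the $g_\gamma$ are linearly independent.

Let $b$ solve \eqref{conv}, and let $k\in C_c^\infty(-\Theta,\Theta)$. Use \eqref{conv} for $\partial^\gamma f$, with $u=0$ and the test function $ka_\gamma$, and sum over $\gamma$. We obtain
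\[
\Bigl|\int\check k(\tau)\hat b(\tau,y_0)\,d\tau\Bigr|\le\sup_\tau\norm{b(\tau,\cdot)}_{\cH'}\int\norm{(kE_N)^\vee(\tau)}_{\cH}\,d\tau.
\]
By the Cauchy--Schwarz inequality and Plancherel's theorem (the Carlson--Beurling inequality), the last integral is at most
\[
C\norm{kE_N}_{L^2}^{1/2}\,\norm{(kE_N)'}_{L^2}^{1/2}\le N^Ce^{-\sqrt N/2}\to0.
\]
Letting $\Theta$ run through $\N$ gives \eqref{goal} for all $\alpha\in\Lambda$ outside a set of $s$-dimensional measure zero. Since $s$ was arbitrary, the proposition follows.
\end{proof}

\subsection{The exceptional indices of a norm}\label{sec:norms}

We now specialize to norms in the nonnegative case.

\begin{proof}[Proof of Theorem~\ref{main}]
We first show by induction on $|I|$ that $\Delta_Ih^\zeta\not\equiv0$ if $0<\re\zeta\le1$ and $\zeta\ne1$. This is clear for $|I|=1$. Suppose that $\Delta_Ih^\zeta\equiv0$ with $|I|\ge2$, and put $I'=I\setminus\{i\}$ for some $i\in I$. By convexity, $h(te_i+x_A)=th(e_i)+l_A+o(1)$ as $t\to\infty$, for some real $l_A$. Therefore
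\begin{align*}
\Delta_{I'}h^\zeta(x)&=\sum_{A\subset I'}(-1)^{|I'\setminus A|}h(te_i+x_A)^\zeta\\
&=\zeta\{th(e_i)\}^{\zeta-1}\sum_{A\subset I'}(-1)^{|I'\setminus A|}l_A+o(1).
\end{align*}
The left side does not depend on $t$, whereas $t^{\zeta-1}$ either tends to zero or has no limit. So $\Delta_{I'}h^\zeta\equiv0$, a contradiction. Parts (i) and (ii) now follow from Theorem~\ref{general}.

For (iii), let $h$ be polyhedral and $\alpha\notin\N$. By the proof of Theorem~\ref{general}, it suffices to show that each family $f_\zeta$ cancels at $\alpha$. For $n=0$ this is Lemma~\ref{wiener}, so let $n\ge1$. We will apply that lemma to a Gaussian smoothing of a finite combination of translates of $f_\zeta$.

For $\emptyset\ne B\subsetneq I$, let $T_B$ act on functions on $(0,\infty)^I$ by doubling the variables in $B$. For a large integer $m$, put
\[
\mathcal Q=\prod_B\prod_{|j|\le m}(T_B-2^j)^n.
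\]
On $\zeta$-homogeneous functions, written in the variable $u$, each $T_B$ is a translation multiplied by $2^{\zeta|B|/|I|}$. So $\mathcal Q$ preserves \eqref{conv}. It contains the factors $T_{\{i\}}-1$, whence $\mathcal Q\Delta_Ih^\zeta=\mathcal Qh^\zeta$.

We claim that $\mathcal Qh^\zeta\not\equiv0$ when $\re\zeta=\alpha$. Let $g$ be a finite linear combination of positive diagonal rescalings of $h^\zeta$, and suppose that $T_Bg=2^jg$. A polyhedral norm is eventually affine, with positive slope, along each ray. For large $t$, the function $g(tx_B+x_{I\setminus B})$ is therefore $t^\zeta$ times a convergent power series in $1/t$. When $t$ is a power of two, it equals $t^jg(x)$. Since $\alpha$ is not an integer, comparing the orders of growth gives $g(x)=0$. Thus each factor of $\mathcal Q$ is injective on such combinations, which proves the claim. Gaussian convolution is injective on continuous functions of exponential growth, so the smoothed function is nonzero too.

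It remains to prove exponential decay. Split $[0,\infty)^I$ into simplicial cones on which $h$ is linear. Ordering the coefficients of the generators splits each cone, up to null sets, into sectors
\[
x=t(\xi^{(0)}+t_1\xi^{(1)}+t_1t_2\xi^{(2)}+\dots+t_1\cdots t_n\xi^{(n)}),\qquad t>0,\quad 0<t_l\le1.
\]
Let $B_l$ be the set of $i$ with $\xi^{(0)}_i=\dots=\xi^{(l-1)}_i=0$. These are nested proper subsets of $I$. In the sector, $h(x)/t$ and $x_i/(t\prod_{l:\,i\in B_l}t_l)$ are polynomials that are positive on $[0,1]^n$.

Parametrize the Laplace transform in $u$ by $z\in\C^I$ with $\sum z_i=\zeta$. The transform of the restriction of $h^\zeta$ to the sector is the integral of $h(x)^\zeta\prod x_i^{-z_i}$ against $\prod dx_i/x_i$, modulo scaling. It equals
\[
\int_{[0,1]^n}\prod_{l=1}^nt_l^{\,n-l-|B_l|-z(B_l)}\,F(t_1,\dots,t_n;z)\,dt_1\cdots dt_n,\qquad z(B)=\sum_{i\in B}z_i.
\]
Here $F$ is smooth on the closed cube and entire in $z$. Its derivatives grow at most polynomially in $z$ when $\re z$ is bounded. The integral converges when $\re z(B_l)$ is sufficiently negative for all nonempty $B_l$, and such $z$ exist because $B_1\neq I$.

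Integration by parts continues this transform meromorphically. Each variable $t_l$ with $B_l\ne\emptyset$ contributes at most simple poles, at integer values of $z(B_l)$. The operator $\mathcal Q$ multiplies the transform by $\prod_{B,j}(2^{z(B)}-2^j)^n$. For large $m$, this removes all poles in a convex tube that contains both the domain of convergence and all $z$ whose real part projects into the unit ball of $\R^n$. The growth in imaginary directions remains polynomial. After Gaussian convolution we may therefore shift the contour in the inversion formula to any such real part. This gives the bound $Ce^{-|u|}$, locally uniformly in $\zeta$ near the line $\re\zeta=\alpha$. Summing over the sectors and applying Lemma~\ref{wiener} proves (iii).
\end{proof}

\begin{exam}\label{lr}\upshape
For $h=\norm\cdot_1$, Theorem~\ref{main} gives $\cN_h\subset\N$. Equality holds, since for integer $\alpha$ the function $w$ records only finitely many moments of the angular measure. Passing from $X$ to $(X_1^r,\dots,X_d^r)$ shows that the $\ell_r$-norm, $1\le r<\infty$, has $\cN_h=\{r,2r,3r,\dots\}$. For $d=2$ and $r=1$, condition $(L_\zeta)$ holds whenever $\zeta\ne1$, and yet $2\in\cN_h$. So the range in Theorem~\ref{general}(ii) cannot be enlarged in the bivariate nonnegative case.
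\end{exam}

\begin{rem}\upshape
Even a norm that violates Theorem~\ref{levy}(iii) yields a characteristic function once it is raised to almost any power. Let $h$ be a norm on $\R^{d+1}$ and let $\alpha\notin\cN_h$. Then $x\mapsto\EE\,h(1,xZ)^\alpha$ determines the law of any $Z\ge0$ with a finite moment of order $\alpha$. Indeed, multiply $(1,Z)$ by an independent Pareto variable of index $\alpha$. The given function determines $w$, hence $\mu$, and the law of $(1,Z)$ is the image of the restriction of $\mu$ to $\{s_0>1\}$ under $s\mapsto s/s_0$.

For a general norm, our proof does not locate the exceptional indices in $[d/(d-1),\infty)$. We do not know whether $\cN_h$ is always countable.
\end{rem}

\end{document}
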